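# Distilling Exploration from Recoverable Privileged Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher that sees hidden state has no need to explore, while its student does. We show that whether distillation produces an exploring student depends on the control policy, and we identify a nearly optimal one. We consider one episode of $T$ steps without resets, with finitely many actions and observations. The student sees its rewards, and the teacher recovers from any state at a cost of at most $D$.

With two hidden contexts and $D=O(\log T)$, cross-entropy distillation can lose $\Omega(T)$ reward under teacher control, student control, and every DAgger mixture based on the visible history. We then analyse *relay control*, in which the student drives first, the teacher drives for $L$ steps, and only those steps are trained on. With $N$ fixed hidden contexts, $T\ge 2DN$ and an unrestricted student, the worst-case loss at a fixed point is $\min\{T,\,DT/L+NL\}$, up to a factor $O(\log T)$. A suitable $L$ gives $O(\sqrt{DNT\log T})$, while in the worst case every student, however trained, loses $\Omega(\sqrt{DNT})$. The upper bound extends to partially observable environments whose observations can be forecast with small total uncertainty. It also holds for any function approximator, with an extra term set by its excess cross-entropy.

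## 1 Introduction

Policy distillation trains a student to reproduce the action distribution of a teacher. Czarnecki et al. [1] describe its variants through three choices: the control policy that collects data, the per-step loss, and a reward term. They recommend student control, together with a correction that makes the update a gradient. Their example of non-convergence involves a teacher that sees more than its student.

Such *privileged* teachers are now a standard way of training agents in simulation [3], and their weaknesses are well documented. They do not demonstrate information gathering [4, 5], and a student cloned from their trajectories mistakes its own actions for evidence [6]. Guarantees are known when the relevant hidden information becomes identifiable along the student's trajectory [7], or when the state can be decoded from the history, exactly [8] or approximately [9]. These conditions leave out problems in which the student has to make a sustained effort to find something out.

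The closest positive results come from in-context learning. Lee et al. [10] show that predicting optimal actions can implement posterior sampling [13] in episodic problems, with query states drawn independently of the task. Poddar et al. [11] observe that a DAgger student switches between hypotheses at every step, and obtain in-context exploration from an on-policy form of privileged distillation. Student prefixes with teacher completions are also used to train language agents [12]. The idea of handing control to the teacher is therefore not ours, and neither is the idea of resampling a hypothesis periodically [14]. We ask how close any control policy can bring the student to the teacher, and which one does so.

Our contributions are as follows. All of them concern recoverable teachers and observed rewards, as defined in Section 2.

- In Sections 3.1 and 3.2 we prove that DAgger mixtures [2] based on the visible history can leave a linear gap, as can the reward-free corrected objectives of [1].
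- In Section 3.3 we prove our main theorem, a bound on the gap of relay distillation in every environment with forecastable observations.
- In Section 3.4 we show that, for finitely many contexts, this bound is tight up to a logarithm at every block length. At the best block length, imitation alone is minimax optimal among all students, up to $O(\sqrt{\log T})$.
- In Section 4 we give a finite-sample guarantee for finite, possibly misspecified, student classes.

We are not aware of an earlier near-minimax guarantee for privileged distillation without resets or identifiability.

| Method | Control | Worst-case gap | Result |
|---|---|---|---|
| Teacher distill | teacher | $\Omega(T)$ | Theorem 1 |
| On-policy distill | student | $\Omega(T)$ | Theorem 1 |
| DAgger | history-dependent mixture | $\Omega(T)$ | Theorem 1 |
| N-distill, (expected) entropy regularised | student | $\Omega(T)$ | Proposition 1 |
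| Relay distill, tuned $L$ | student, then teacher | $O(\sqrt{DNT\log T})$ | Theorems 2, 3 |
| Any method | any | $\Omega(\sqrt{DNT})$ | Theorem 3 |

*Table 1: Gap between teacher and student at fixed points (minimisers, in the fourth row), for $N\ge2$ contexts, $D\ge\max\{16,5\log 4T\}$ and $T\ge 2DN$. The first five rows have no environment reward in their objectives.*

## 2 Preliminaries

The environment has a measurable state space $\mathcal S$ and finite sets of actions $\mathcal A$ and observations $\mathcal O$. It starts from a random pair $(o_0,s_1)$ and runs for $T\ge2$ steps. At step $t$ it draws $(o_t,s_{t+1})$ from a law determined by $(s_t,a_t)$. We write $M(s_t,a_t)$ for the law of $o_t$. The reward $r_t\in[0,1]$ is a function of $o_t$.

The *teacher* $\pi(s_t)$ sees the state. A *student* $\sigma(h_t)$ sees only the history $h_t=(o_0,a_1,o_1,\dots,a_{t-1},o_{t-1})$. A *control policy* may use the whole past, including states. We study

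$$\mathrm{Gap}(\sigma)=\mathbb E_\pi\sum_{t=1}^T r_t-\mathbb E_\sigma\sum_{t=1}^T r_t .$$

Our main example is a *contextual MDP*. Here $s_t=(x_t,z)$, the visible state $x_t\in\mathcal X$ is revealed by $o_{t-1}$, and the hidden context $z$ is drawn once.

**Definition 1.** For $D\ge1$, the teacher is *$D$-recoverable* if there are functions $g:\mathcal S\to[0,1]$ and $v:\mathcal S\to[0,D]$ such that no transition changes $g$, and

$$g(s)+v(s)=\mathbb E_\pi[\,r_t+v(s_{t+1})\mid s_t=s\,].\tag{1}$$

Thus $g$ is the teacher's average reward and $v$ is its bias. The teacher need not be optimal. If each context is a finite MDP of diameter at most $D$, teachers that are greedy for the average-reward optimality equation are $D$-recoverable [16]. Without some assumption of this kind a linear gap can be unavoidable, since the first action may be irreversible.

We write $\mathrm H^\times(p\|q)=-\sum_a p(a)\log q(a)$ and $\mathrm{Hel}^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. The latter is convex, is the square of a metric, and is at most $\min\{2,\mathrm{KL}(p\|q)\}$. Constants $c,C>0$ and those in $O(\cdot)$ are universal. Proofs are in Appendices A to D.

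## 3 Policy distillation from a privileged teacher

Cross-entropy distillation under a control policy $q$ moves the student against

$$\mathbb E_q\sum_t\nabla\,\mathrm H^\times(\pi(s_t)\|\sigma(h_t)).$$

Here $q$ may depend on $\sigma$, but is not differentiated. We call $\sigma$ a *fixed point* if it minimises this loss, among all students, on the data that $q$ collects. Equivalently, $\sigma(h_t)=\mathbb E_q[\pi(s_t)\mid h_t]$ at every history that is trained on with positive probability.

### 3.1 Control policy

The usual compromise between teacher and student control lets the teacher act with probability $\beta(h_t)$, using a fresh coin at every step. This covers pure teacher control, pure student control, schedules in time, and interventions triggered by the student's uncertainty.

**Theorem 1.** *Let $D$ be an integer with $5\log(4T)\le D\le T/4$. There is a contextual MDP with two contexts, two actions, deterministic dynamics and an optimal $D$-recoverable teacher in which, for every function $\beta$ of the visible history, every fixed point has $\mathrm{Gap}(\sigma)\ge T/32$.*

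The example is a corridor that may or may not end in a reward. The student crosses it only when nearly certain that the reward is there. Under any such mixture its belief is a martingale, so with constant probability it never becomes that certain.

### 3.2 Reward corrections

The corrected updates of [1] are gradients of

$$\mathbb E_\sigma\sum_t\mathrm H^\times(\pi(s_t)\|\sigma(h_t))\qquad\text{and}\qquad\mathbb E_\sigma\sum_t-\log\pi(a_t|s_t).\tag{2}$$

The first belongs to N-distill, and the second to entropy regularised distillation and its expected version. These objectives can reward information gathering, because it lowers future loss. They also reward going where the teacher is easy to predict.

**Proposition 1.** *For each $T\ge32$ there is a contextual MDP with two contexts and a 16-recoverable teacher in which every minimiser of either objective in (2) has $\mathrm{Gap}(\sigma)\ge T/2$.*

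### 3.3 Relay control

Fix $L\in\{1,\dots,T\}$. Divide time into $K=\lceil T/L\rceil$ consecutive blocks $B_1,\dots,B_K$ of length $L$, the last possibly shorter. Let $Q_j$ be the law of a trajectory in which $\sigma$ acts before $B_j$ and the teacher acts during $B_j$. *Relay distillation* moves the student against

$$\sum_{j=1}^K\mathbb E_{Q_j}\sum_{t\in B_j}\nabla\,\mathrm H^\times(\pi(s_t)\|\sigma(h_t)).$$

The case $L=1$ is on-policy distillation, and $L=T$ is teacher distillation. At deployment the student acts alone for all $T$ steps.

For $t\in B_j$ the loss is minimised by $\sigma^*(h_t)=\mathbb E_{Q_j}[\pi(s_t)\mid h_t]$. The student's action probabilities cancel in Bayes' rule, so $\sigma^*$ does not depend on $\sigma$. We define it using a uniformly random student before $B_j$, and arbitrarily on the remaining histories. The *excess cross-entropy* of a student is

$$\mathcal E(\sigma)=\sum_j\mathcal E_j,\qquad\mathcal E_j=\mathbb E_{Q_j}\sum_{t\in B_j}\mathrm{KL}(\sigma^*(h_t)\|\sigma(h_t)).$$

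The fixed points are the students with $\mathcal E(\sigma)=0$, and $\sigma^*$ is one of them.

We measure how much there is to learn in an environment through a predictor that reports its own uncertainty, in the spirit of [17].

**Definition 2.** For $\Gamma\ge1$, the environment is *$\Gamma$-forecastable* if there are distributions $\hat M_t$ on $\mathcal O$ and widths $w_t\ge0$, both functions of $(h_t,a_t)$, such that under every control policy

$$\mathbb E\sum_{t=1}^T w_t\le\Gamma,\qquad\Pr\big[\mathrm{Hel}^2(M(s_t,a_t),\hat M_t)>w_t\big]\le\Gamma/T\quad\text{for each }t.$$

Only the outcomes of actions actually taken have to be forecast, so the hidden state may remain unidentified. As with the confidence sets in [18], the forecaster appears only in the analysis.

**Theorem 2.** *If the teacher is $D$-recoverable and the environment is $\Gamma$-forecastable, then for every block length $L$ and every student $\sigma$,*

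$$\mathrm{Gap}(\sigma)\le C\left(\frac{DT}{L}+\Gamma L+\sqrt{TL\,\mathcal E(\sigma)}\right).$$

*In particular, for $L=\min\{T,\lceil\sqrt{DT/\Gamma}\,\rceil\}$ every fixed point has gap $O(\sqrt{D\Gamma T})$.*

The first term is the cost of changing course at block boundaries. The second is the cost of persisting with a wrong guess until its block ends. If $D$ and $\Gamma$ are unknown, $L=\lceil\sqrt T\rceil$ gives $O((D+\Gamma)\sqrt T)$ at fixed points.

The standard analysis of posterior sampling does not apply here. Within a block the student treats its own actions as the teacher's, and combines this false evidence with real observations. Its implicit hypothesis therefore need not have the law of the true one. A direct comparison of trajectory laws would put $\sqrt{\Gamma TL}$ in place of $\Gamma L$, giving only a $T^{2/3}$ rate. Our proof uses the fact that real observations are both the source of the mismatch and the only way it can bias the student's estimate of $g$. The bias is thus of second order.

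**Proposition 2.**

*(a) Suppose each observation $o_t$ is compatible with at most $N\ge2$ values of $s_{t+1}$, and some map $\psi$ satisfies $\Pr[s_{t+1}\ne\psi(s_t,a_t,o_t)\mid s_t,a_t]\le\varepsilon\le1$. With $\ell=\min\{T,\lceil\sqrt{N/\varepsilon}\,\rceil\}$, one can take*
$$\Gamma=O\big((N+T\sqrt{N\varepsilon})\log(N\ell)\big).$$
*In particular, every contextual MDP with $N$ contexts has $\Gamma=O(N\log(NT))$.*

*(b) In a contextual MDP with $N$ contexts, write $\Delta_t(z)=\mathrm{Hel}^2(M((x_t,z),a_t),M((x_t,z^*),a_t))$. Suppose that $d\ge1$ satisfies, for every $z^*$ and every sequence $(x_t,a_t,z_t)$,*
$$\sum_{t=1}^T\min\Big\{1,\frac{\Delta_t(z_t)}{1+\sum_{u<t}\Delta_u(z_t)}\Big\}\le d.$$
*Then one can take $\Gamma=O(d\log(NT))$.*

*(c) Every contextual MDP, with any distribution over any set of contexts, has $\Gamma=O(|\mathcal X||\mathcal A||\mathcal O|\log^2(|\mathcal X||\mathcal A|T))$.*

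Part (a) relaxes the deterministic filter condition of [8]: the initial state may be hidden, and the state may drift unobserved. For a $D$-recoverable teacher and $\varepsilon>0$, it gives a gap per step of $O((N\varepsilon)^{1/4}\sqrt{D\log(N/\varepsilon)})$ for large $T$. In part (b), $d$ is a version of the eluder dimension [18], and the number of contexts enters only through its logarithm.

### 3.4 Choosing the block length

Let $G(L)$ be the supremum of the gap over all contextual MDPs with at most $N$ contexts, all $D$-recoverable teachers, and all fixed points of relay distillation with block length $L$.

**Theorem 3.** *Let $D\ge1$, $N\ge2$ and $T\ge2DN$ be integers.*

*(a) For every $L\in\{1,\dots,T\}$,*
$$c\min\Big\{T,\frac{DT}{L}+NL\Big\}\le G(L)\le C\min\Big\{T,\frac{DT}{L}+NL\log T\Big\}.$$

*(b) There is a contextual MDP with $N$ contexts and a $D$-recoverable teacher in which every student has gap at least $c\sqrt{DNT}$.*

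Student control and teacher control are thus the two ends of one family, and both have a linear worst-case gap. Between them, at $L\approx\sqrt{DT/(N\log T)}$, the guarantee is within $O(\sqrt{\log T})$ of the best possible for any method, including exact maximisation of reward.

So far the gap has been averaged over contexts. In transfer from simulation one wants a guarantee for whichever context turns out to be real.

**Corollary 1.** *Fix $N$ contexts with $D$-recoverable teachers. There are a block length, at most $N+1$ training distributions over the contexts, and a relay fixed point for each, with the following property. A suitable random choice among these students, made once at the start, has gap $O(\sqrt{DNT\log(NT)})$ in every context.*

For $N$ MDPs of diameter $D$, Chen et al. [15] prove an $O(D\sqrt{N^3T\log(NT)})$ bound for the policy that maximises reward under uniform domain randomisation. They also prove an $\Omega(\sqrt{DNT})$ lower bound for all policies. With optimal teachers, Corollary 1 matches that lower bound up to the square root of a logarithm.

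## 4 Policy distillation with function approximators

Like on-policy distillation, the relay update need not be a gradient field. However, Theorem 2 applies to every iterate of any training procedure, whether or not it converges. Since the target $\sigma^*$ does not move, the reduction to online learning of [2] also gives a sample bound.

Let $\mathcal F$ be a finite class of students. In round $k=1,\dots,n$, the learner picks a student $\sigma_k$, draws $j$ uniformly, and samples one trajectory from the law $Q_j$ generated by $\sigma_k$. Let $\mathcal E(f;\sigma)$ be the excess cross-entropy of $f$ on the data generated by $\sigma$. Put $\alpha=\min_{f\in\mathcal F}\sup_\sigma\mathcal E(f;\sigma)$, which is zero if $\sigma^*\in\mathcal F$.

**Theorem 4.** *Under the assumptions of Theorem 2, exponential weights produces students $\sigma_k$, each a history-dependent mixture of members of $\mathcal F$, such that*

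$$\frac1n\sum_{k=1}^n\mathbb E\,\mathrm{Gap}(\sigma_k)\le C\left(\frac{DT}{L}+\Gamma L+\sqrt{TL\alpha}+T\sqrt{\frac{\log|\mathcal F|}{n}}\right).$$

The learner uses only visible histories and sampled teacher actions. It needs no model, critic or coverage assumption.

## 5 Conclusions

For a recoverable privileged teacher, the control policy can make the difference between a linear gap and a nearly minimax one. Our results suggest a rule of thumb. Let the student generate the past, let the teacher demonstrate about $\sqrt{DT/\Gamma}$ consecutive steps, and train on those steps only.

The results have limits. Optimality is in the worst case, and a particular environment may offer sensing actions that no teacher uses. The negative results do not cover objectives that include environment reward, or mixing rules that use the hidden state. We do not know whether the logarithm in Theorem 3 is necessary, and we do not claim that the exponent $1/4$ for drifting states is optimal. Whether gradient descent on a given network achieves small excess cross-entropy is a separate question.

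## Appendix A: Failure of the standard methods

We use Ville's inequality: a nonnegative supermartingale starting at 1 reaches a level $\lambda$ with probability at most $1/\lambda$.

**Proof of Theorem 1.** The visible states are $0,\dots,D$, the start is $0$, and $z$ is a uniform bit. The action *back* pays $1/2$ and returns to $0$. The action *forward* at $x<D$ pays $0$ and moves to $x+1$. At $x=D$ it pays $z$ and stays.

For $z=0$ the teacher always plays back, and (1) holds with $g=1/2$, $v=0$. For $z=1$ it always plays forward, with $g=1$, $v=x$. Its returns are $T/2$ and $T-D$. No action sequence does better, because a reward of 1 must be preceded by $D$ unrewarded steps.

Let $\sigma$ be a fixed point, let $q$ be its training law, and put $b_t=q(z=1\mid h_t)$. Then $\sigma$ plays forward with probability $b_t$. Under $q$, the probability of forward given $h_t$ is also $\beta b_t+(1-\beta)b_t=b_t$.

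Let $\tau$ be the first time forward is played at $D$. Before $o_\tau$, observations are the same function of the actions in both contexts. By induction, the actions up to time $\min\{\tau,T\}$ have the same law in training and in deployment. In deployment they are independent of $z$.

Write $q_z$ for $q$ conditioned on $z$. Under $q_0$, the odds $b_t/(1-b_t)=q_1(h_t)/q_0(h_t)$ form a nonnegative supermartingale starting at 1. Hence $b_t$ ever reaches $4/5$ with probability at most $1/4$.

Under $q_0$, forward has conditional probability $(1-\beta)b_t\le b_t$. So the probability of $D+1$ consecutive forward steps, all taken with $b_t<4/5$, is at most $T(4/5)^{D+1}\le Te^{-D/5}\le1/4$. Therefore $q_0(\tau\le T)\le1/2$, and $q(\tau\le T)\le3/4$.

In deployment, the event $\{z=1,\tau>T\}$ thus has probability at least $1/8$. On it the student earns at most $T/2$. Hence $\mathrm{Gap}(\sigma)\ge(T/2-D)/8\ge T/32$. ∎

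**Proof of Proposition 1.** The agent starts at home, where actions 0 and 1 pay 1 and stay. Action 2 pays 0 and starts a detour of 15 further unrewarded steps, which ends at home whatever the agent does. The uniform bit $z$ has no effect on the environment. The teacher prefers action $z$ at home and action 0 on the detour, and gives probability $\varepsilon$ to each other action.

Equation (1) holds with $g=(1-\varepsilon)/(1+15\varepsilon)$ and $v=(15-k)g$, where $k$ is the number of detour steps remaining. Below, $T$ is fixed and $o(1)$ refers to $\varepsilon\to0$. The teacher earns $T-o(1)$.

Let $m=\lceil T/16\rceil$, which bounds the number of detours. Let $n_\sigma$ be the expected number of steps that $\sigma$ spends at home, which bounds its return. Given any student history, $z$ is uniform.

Under the first objective, a step at home costs at least the entropy of $(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon)$, which is at least $\log2$. Consider the student that plays $(\frac14,\frac14,\frac12)$ at home and copies the teacher on the detour. It spends at most $2m$ steps at home in expectation, so its objective is at most $2m\log4+o(1)$. Every minimiser therefore has $n_\sigma\le4m+o(1)$.

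Under the second objective, a step at home costs at least $\frac12\log(1/\varepsilon)$ in expectation. Always taking the detour, and playing 0 on it, costs at most $m\log(1/\varepsilon)+o(1)$. Every minimiser therefore has $n_\sigma\le2m+o(1)$.

Since $4m\le3T/8$ for $T\ge32$, a small enough $\varepsilon$ proves the claim. ∎

## Appendix B: Proof of Theorem 2

Variance-sensitive changes of measure in Hellinger distance are familiar in imitation learning [19]. We need a form that pairs each step's distance with that same step's variance.

**Lemma 1.** *Let $Q,P$ be laws of a finite-valued sequence $\xi_0,\dots,\xi_n$, with the same law for $\xi_0$ and with kernels $Q_i,P_i$ for $\xi_i$ given $\xi_{<i}$. Let $\Phi\in[0,m]$ be a function of the sequence. Put*

$$\eta_i=\mathrm{Hel}^2(Q_i,P_i),\quad W_i=\mathbb E_Q[\Phi\mid\xi_{\le i}],\quad V_i=\mathbb E_Q[(W_i-W_{i-1})^2\mid\xi_{<i}],$$

*and $\eta=\sum_i\mathbb E_Q\eta_i$. Then*

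$$\mathbb E_Q\Phi-\mathbb E_P\Phi\le4\sum_i\mathbb E_Q\sqrt{\eta_iV_i}+4m\eta,\tag{3}$$

$$\mathbb E_Q\Phi\le2\,\mathbb E_P\Phi+24m\eta.\tag{4}$$

*Proof.* Unmarked expectations are under $Q$. Let $y_i=\sqrt{P_i(\xi_i)/Q_i(\xi_i)}$. Given $\xi_{<i}$, we have $\mathbb Ey_i=1-\eta_i/2$, $\mathbb Ey_i^2\le1$ and $\mathbb E(1-y_i)^2\le\eta_i$. Define

$$Z_0=1,\qquad Z_i=\min\{2,Z_{i-1}y_i\},\qquad c_i=Z_{i-1}y_i-Z_i\ge0.$$

On the support of $Q$ we have $P/Q\ge Z_n^2\ge2Z_n-1$. Hence

$$\mathbb E\Phi-\mathbb E_P\Phi\le2\,\mathbb E[(1-Z_n)\Phi]=2\sum_i\mathbb E\big[(Z_{i-1}(1-y_i)+c_i)\Phi\big].\tag{5}$$

If $c_i>0$ then $Z_i=2$, so in all cases $(Z_i-1)^2+2c_i\le(Z_{i-1}y_i-1)^2$. The conditional mean of the right side is at most $(Z_{i-1}-1)^2+2\eta_i$. Summing over $i$ gives $\sum_i\mathbb Ec_i\le\eta$.

In the other term of (5), we may replace $\Phi$ by $W_i=(W_i-W_{i-1})+W_{i-1}$. Conditional Cauchy–Schwarz gives

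$$\mathbb E[Z_{i-1}(1-y_i)\Phi]\le2\,\mathbb E\sqrt{\eta_iV_i}+m\,\mathbb E\eta_i.$$

This proves (3). Since $\sum_i\mathbb EV_i\le\mathbb E\Phi^2\le m\,\mathbb E\Phi$, the first term of (3) is at most $4\sqrt{m\eta\,\mathbb E\Phi}\le\frac12\mathbb E\Phi+8m\eta$. This proves (4). ∎

**Lemma 2.** *Let $s$ be random, let $g(s)\in[0,1]$, and let $o\sim M_s$ given $s$. For every fixed distribution $\hat M$,*

$$\mathrm{Var}\big(\mathbb E[g\mid o]\big)\le4\,\mathbb E\,\mathrm{Hel}^2(M_s,\hat M).$$

*Proof.* Fix $o$ and put $\phi=\sqrt{M_s(o)}$ and $u=\mathbb E\phi$. The contribution of $o$ to the variance is $\mathrm{Cov}(g,\phi^2)^2/\mathbb E\phi^2$. Since $|g-\mathbb Eg|\le1$,

$$\mathrm{Cov}(g,\phi^2)^2\le\big(\mathbb E|\phi^2-u^2|\big)^2\le\mathrm{Var}(\phi)\,\mathbb E(\phi+u)^2\le4\,\mathrm{Var}(\phi)\,\mathbb E\phi^2.$$

Now use $\mathrm{Var}(\phi)\le\mathbb E\big(\phi-\hat M(o)^{1/2}\big)^2$ and sum over $o$. ∎

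**Step 1: the cost of handovers.** Let $P$ be the law of the student acting alone, and let $R_j=\sum_{t\in B_j}r_t$. The value $g=g(s_1)$ is constant along every trajectory. Telescoping (1) shows that the teacher earns at most $T\,\mathbb Eg+D$, and that $\mathbb E_{Q_j}R_j\ge|B_j|\,\mathbb Eg-D$. Hence

$$\mathrm{Gap}(\sigma)\le(K+1)D+\sum_j\big(\mathbb E_{Q_j}R_j-\mathbb E_PR_j\big).\tag{6}$$

Put $\delta=\Gamma/T$ and $\gamma_j=\mathbb E_P\sum_{t\in B_j}w_t+L\delta$. Since $KL\le2T$, we have $\sum_j\gamma_j\le3\Gamma$. We will prove

$$\mathbb E_{Q_j}R_j-\mathbb E_PR_j\le10D+549L\gamma_j+66L\sqrt{\mathcal E_j}.\tag{7}$$

This is trivial if $\mathcal E_j>1$, so assume $\mathcal E_j\le1$. Write $Q,B,R$ for $Q_j,B_j,R_j$. Let $\xi_0$ be the history at the start of $B$, and let $\xi_1,\xi_2,\dots$ be the alternating actions and observations in $B$. Then $\xi_0$ has the same law under $Q$ and $P$. The action kernels of $Q$ and $P$ are $\sigma^*$ and $\sigma$.

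**Step 2: two auxiliary laws.** Let $\tilde M_t$ equal $M(s_t,a_t)$ if $\mathrm{Hel}^2(M(s_t,a_t),\hat M_t)\le w_t$, and $\hat M_t$ otherwise. Obtain $\tilde P$ from $P$ by replacing its observation kernels in $B$ with $\tilde P_t=\mathbb E_P[\tilde M_t\mid h_t,a_t]$. On $P$-null histories, set $\tilde P_t=\hat M_t$. Convexity and a step-by-step coupling give

$$\mathrm{Hel}^2(\tilde P_t,\hat M_t)\le w_t\ \text{ at every history},\qquad\mathrm{TV}(P,\tilde P)\le L\delta.$$

Let $\kappa=1/200$ and $U=\min\{\kappa,\sum_{t\in B}w_t\}$. Let $\tau$ be the first $t\in B$ at which the sum of the widths in $B$ reaches $\kappa$, with $\tau=\infty$ if there is none. The event $\{t<\tau\}$ is determined by $(h_t,a_t)$.

Let $P'$ follow the kernels of $\tilde P$ up to and including $a_\tau$, and those of $Q$ afterwards, extended arbitrarily to $Q$-null histories. The sequence up to $a_\tau$ has the same law under $P'$ and $\tilde P$. So $\mathbb E_{P'}U=\mathbb E_{\tilde P}U\le\gamma_j$, and by Markov's inequality

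$$\mathbb E_{P'}R-\mathbb E_PR\le L\,\tilde P(\tau<\infty)+L^2\delta\le201L\gamma_j.\tag{8}$$

**Step 3: the teacher meets little more uncertainty than the student.** Put

$$\bar\gamma=\mathbb E_QU+L\delta,\qquad e_t=\mathbb E_Q\big[\mathrm{Hel}^2(M(s_t,a_t),\hat M_t)\mid h_t,a_t\big].$$

Sums over $t$ below are restricted to $B$. We have $\sum_{t<\tau}w_t\le U$, and Definition 2 applies to the control policy that generates $Q$. Therefore

$$\mathbb E_Q\sum_{t<\tau}e_t\le\mathbb E_QU+2L\delta\le2\bar\gamma.\tag{9}$$

Consider the distances $\eta_i$ between the kernels of $Q$ and $P'$.

- They vanish after $a_\tau$.
- At action steps their total $Q$-expectation is at most $\mathcal E_j$, because $\mathrm{Hel}^2\le\mathrm{KL}$.
- At an observation step with $t<\tau$, convexity and the triangle inequality through $\hat M_t$ give $\eta_i\le2e_t+2w_t$. By the first inequality in (9), their total $Q$-expectation is at most $4\bar\gamma$.

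Apply (4) to $Q$, $P'$ and $\Phi=U$, and add $L\delta\le\gamma_j$. This gives $\bar\gamma\le3\gamma_j+24\kappa(4\bar\gamma+\mathcal E_j)$. Since $96\kappa<1/2$,

$$\bar\gamma\le6\gamma_j+\mathcal E_j.\tag{10}$$

**Step 4: observations carry little of the variance.** Write $R=|B|g+Y$, where $Y=\sum_{t\in B}(r_t-g)$. Under $Q$, condition on the full past up to $(o_t,s_{t+1})$. By (1), the conditional mean of the remaining terms of $Y$ lies in $[-D,D]$. Expanding the square gives

$$\mathbb E_QY^2\le L+2DL\le3DL.$$

Let $V_i$, $V_i^g$ and $V_i^Y$ be the conditional variances defined as in Lemma 1 for $R$, $g$ and $Y$. Then $V_i\le2L^2V_i^g+2V_i^Y$ and $\sum_i\mathbb E_QV_i^Y\le3DL$.

At the observation step of time $t$, Lemma 2 applied given $(h_t,a_t)$ yields $V_i^g\le4e_t$. By (9), the total expected $V_i$ over observation steps with $t<\tau$ is at most $16L^2\bar\gamma+6DL$. Over action steps it is at most $\mathbb E_QR^2\le L^2$.

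**Step 5: conclusion.** Apply (3) to $Q$, $P'$ and $\Phi=R$. Use Cauchy–Schwarz separately on observation steps and action steps:

$$\begin{aligned}\mathbb E_QR-\mathbb E_{P'}R&\le4\sqrt{4\bar\gamma\,(16L^2\bar\gamma+6DL)}+4L\sqrt{\mathcal E_j}+4L(4\bar\gamma+\mathcal E_j)\\&\le10D+58L\bar\gamma+4L\sqrt{\mathcal E_j}+4L\mathcal E_j.\end{aligned}$$

Adding (8), and using (10) and $\mathcal E_j\le\sqrt{\mathcal E_j}$, proves (7). Substitute (7) into (6), and use $K\le2T/L$ and $\sum_j\sqrt{\mathcal E_j}\le\sqrt{K\mathcal E(\sigma)}$. This gives

$$\mathrm{Gap}(\sigma)\le24\,DT/L+1647\,\Gamma L+94\sqrt{TL\,\mathcal E(\sigma)}.$$

The last claim of the theorem follows by substitution when $1\le\sqrt{DT/\Gamma}\le T$. Otherwise $\sqrt{D\Gamma T}\ge T$ and the claim is trivial. ∎

## Appendix C: Proof of Proposition 2

**(a)** We use a standard likelihood ratio argument (see [20]). Divide time into at most $2T/\ell$ epochs of length at most $\ell$. At the start of an epoch, list the states compatible with the last observation. Propagate each by $\psi$ along the observed actions and observations.

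Let $M_t^i$ be the prediction of candidate $i$ for $o_t$, and put $\Lambda_t^i=\prod_{u<t}M_u^i(o_u)$. Here and below, indices stay within the epoch. With $\rho=2\log(N\ell)$, define

$$\mathcal C_t=\{i:\Lambda_t^i\ge e^{-\rho}\max_k\Lambda_t^k\},\qquad w_t=\max_{i,k\in\mathcal C_t}\mathrm{Hel}^2(M_t^i,M_t^k).$$

Let $\hat M_t$ be the prediction of the first candidate in $\mathcal C_t$.

Condition on the full past at the start of the epoch. Let $*$ be the true candidate and $\Delta_t^i=\mathrm{Hel}^2(M_t^i,M_t^*)$. As long as $\psi$ has made no error, $o_t\sim M_t^*$. The ratio $\sqrt{M_t^i(o_t)/M_t^*(o_t)}$ then has conditional mean $1-\Delta_t^i/2\le e^{-\Delta_t^i/2}$. Hence

$$\sqrt{\Lambda_t^i/\Lambda_t^*}\,\exp\Big(\tfrac12\sum_{u<t}\Delta_u^i\Big),$$

frozen after the first error, is a nonnegative supermartingale under every control policy.

By Ville's inequality and a union bound, outside an event of probability $\varepsilon\ell+1/\ell$ there is no error and

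$$\log(\Lambda_t^i/\Lambda_t^*)+\sum_{u<t}\Delta_u^i\le\rho\quad\text{for all }i,t.$$

On this good event $*\in\mathcal C_t$, so the forecast is within its width. Moreover,

$$w_t\le4\max_{i\in\mathcal C_t}\Delta_t^i,\qquad\sum_{u<t}\Delta_u^i\le2\rho\quad\text{for }i\in\mathcal C_t.\tag{11}$$

Considering the last time at which $i\in\mathcal C_t$ gives $\sum_t\mathbf 1\{i\in\mathcal C_t\}\Delta_t^i\le2\rho+2$. So the widths in the epoch sum to at most $8N(\rho+1)$ on the good event, and to at most $2\ell$ otherwise.

Both conditions of Definition 2 therefore hold with $\Gamma=O(TN\rho/\ell+T\varepsilon\ell)$. Finally, $T/\ell\le1+T\sqrt{\varepsilon/N}$ and $\varepsilon\ell\le2\sqrt{N\varepsilon}$. A contextual MDP has $\varepsilon=0$ and $\ell=T$.

**(b)** Use the same forecaster with $\ell=T$, and let $z_t$ attain the maximum in (11). On the good event,

$$w_t\le4\Delta_t(z_t)\le4(1+2\rho)\min\Big\{1,\frac{\Delta_t(z_t)}{1+\sum_{u<t}\Delta_u(z_t)}\Big\}.$$

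The good event fails with probability at most $1/T$, so $\mathbb E\sum_tw_t\le4(1+2\rho)d+2$.

**(c)** Let $n$ be the number of earlier visits to $(x_t,a_t)$. Let $\hat M_t$ be the empirical distribution of their outcomes, chosen arbitrarily if $n=0$. Put $w_t=\rho'/\max\{n,1\}$, where

$$\rho'=|\mathcal O|\log(T+1)+\log(|\mathcal X||\mathcal A|T^2)\ge2.$$

Given $z$, the outcomes of each pair $(x,a)$ can be drawn in advance as an i.i.d. sequence. The empirical distribution $\hat p$ of $n$ draws from $p$ satisfies $\Pr[\mathrm{KL}(\hat p\|p)>u]\le(n+1)^{|\mathcal O|}e^{-nu}$ [21, Theorem 11.2.1]. By a union bound over $(x,a,n)$, all forecasts are within their widths with probability at least $1-1/T$. Also $\sum_tw_t\le|\mathcal X||\mathcal A|\rho'(2+\log T)$. ∎

## Appendix D: Remaining proofs

**Proof of Theorem 3(a).** The upper bound follows from Theorem 2 and Proposition 2(a), since $N\le T$. The lower bound uses two environments.

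*Cost of persistence.* Take an $N$-armed Bernoulli bandit in which a uniformly random arm $z$ has mean $3/4$ and the others have mean $1/4$. The teacher plays $z$, so $g=3/4$ and $v=0$. All reward sequences have positive probability, so a fixed point repeats the first arm of each block throughout that block.

Until $z$ is first played, the run can be coupled with a run in which all means are $1/4$, which is independent of $z$. So $z$ is played in the first $\lfloor N/2\rfloor$ blocks with probability at most $1/2$. Therefore

$$G(L)\ge\tfrac14\min\{T,\lfloor N/2\rfloor L\}\ge\tfrac1{12}\min\{T,NL\}.$$

This suffices when $L>T/4$, so assume $L\le T/4$.

*Cost of switching.* There are two actions, and a step pays 1 exactly when its action equals each of the preceding $D$ actions. The visible state records the last action and the length of its run, capped at $D$. The uniform bit $z$ has no effect on the environment, and the teacher always plays $z$. Equation (1) holds with $g=1$ and with $v$ the capped length of the current run of $z$.

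A fixed point plays an independent uniform action in each block. Nobody is paid in the first $D\le T/4$ steps, and the teacher is paid at every later step. In each of the first $\min\{D,L\}$ steps of any block after the first, the student is unpaid with probability at least $1/2$. At least $3T/(4L)-2\ge T/(4L)$ full blocks lie in $(T/4,T]$. Hence $G(L)\ge\frac18\min\{T,DT/L\}$.

The larger of the two bounds gives the claim. ∎

**Proof of Theorem 3(b).** We stretch the bandit lower bound of [22] in time. Choosing an arm draws a bit $y$. This bit is paid immediately and at each of the next $D-1$ steps, during which actions have no effect. There are $n=\lfloor T/D\rfloor\ge N$ complete pulls.

A uniformly random arm $z$ has mean $\frac12+\Delta$, where $\Delta=\frac18\sqrt{N/n}$, and the others have mean $\frac12$. The teacher plays $z$. With $k$ payments remaining, (1) holds for $g=\frac12+\Delta$ and $v=k(y-g)+(D-1)g\in[0,D]$.

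Let $n_z$ count the complete pulls of $z$, and let $\mathbb E_0$ refer to the environment in which all means are $\frac12$. The KL divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+\Delta)$ is at most $4\Delta^2$. The chain rule and Pinsker's inequality give

$$\mathbb E_zn_z\le\mathbb E_0n_z+n\Delta\sqrt{2\,\mathbb E_0n_z}.$$

By concavity, the average of the right side over $z$ is at most $n/N+n\Delta\sqrt{2n/N}\le3n/4$. An incomplete last pull cannot reduce the gap. So $\mathrm{Gap}(\sigma)\ge D\Delta n/4\ge\sqrt{DNT}/46$. ∎

**Proof of Corollary 1.** Theorem 2 and Proposition 2(a) give a block length and a bound $b=O(\sqrt{DNT\log(NT)})$ that are valid for every context distribution. Let $\mathcal V\subset\mathbb R^N$ be the convex hull of the vectors of per-context gaps, taken over all fixed points of all context distributions.

Suppose $\mathcal V$ misses the open convex set $\{u:u_z<b+1\text{ for all }z\}$. A separating hyperplane then gives a probability vector $p$ with $\langle p,u\rangle\ge b+1$ on $\mathcal V$. This contradicts the bound for a fixed point trained on $p$. So the two sets meet. By Carathéodory's theorem, a common point is a mixture of at most $N+1$ of the vectors. ∎

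**Proof of Theorem 4.** Assume $\alpha<\infty$, and let $f^\circ$ attain it. Let $\mathcal L_k(f)=-\sum_t\log f(a_t|h_t)$, summed over the teacher's block in round $k$. Put $p_k(f)\propto\exp(-\sum_{i<k}\mathcal L_i(f))$. For $t\in B_j$, define

$$\sigma_k(a|h_t)\propto\sum_{f\in\mathcal F}p_k(f)\,f(a|h_t)\prod_{u\in B_j,\,u<t}f(a_u|h_u).$$

If the right side vanishes for every $a$, use the uniform distribution. Almost surely this does not happen in a teacher's block, because $f^\circ$ has finite loss.

The normalisers telescope within a block, so $e^{-\mathcal L_k(\sigma_k)}=\sum_fp_k(f)e^{-\mathcal L_k(f)}$. Telescoping over rounds gives

$$\sum_k\mathcal L_k(\sigma_k)\le\sum_k\mathcal L_k(f^\circ)+\log|\mathcal F|.$$

Given the earlier rounds, $\mathcal L_k(f)-\mathcal L_k(\sigma^*)$ has mean $\mathcal E(f;\sigma_k)/K$, both for $f=\sigma_k$ and for $f=f^\circ$. Therefore

$$\frac1n\sum_k\mathbb E\,\mathcal E(\sigma_k)\le\alpha+\frac{K\log|\mathcal F|}{n}.$$

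Apply Theorem 2 to each $\sigma_k$, and then use Jensen's inequality and $KL\le2T$. ∎
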